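# Sharp Convergence Rates for Relational Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relational empirical risk minimization learns vertex embeddings by minimizing the expected loss on a random subgraph of the data. Veitch, Austern, Zhou, Blei and Orbanz proved that the minimal risk converges as the data grows, without characterizing the limit or the speed. We address both questions. For every population graph and every smooth loss on random walks or $p$-samples, we bound the gap between the optimal risks of the sample and the population by an explicit function of the degree sequence. For random walks without negative sampling, the bound is attained on each population graph, up to constants and a term that vanishes as the population degrees grow. For graphex processes we (i) prove almost sure convergence with no polynomial tail condition, (ii) identify the limit, and (iii) obtain rates with no smoothness assumption on the graphon. On power-law graphs the optimal rate has a phase transition.

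## 1 Introduction

An observed network is usually a small part of a larger one. An example is the friendship graph among a random subset of the users of a social network. We consider models that attach an embedding vector to each observed vertex. Does a good fit to the observed graph imply that the model can fit the whole network?

For i.i.d. data, questions of this kind are answered by uniform convergence of the empirical risk. That approach fails here. Every vertex has its own parameter, so an embedding can do well on the observed vertices and badly on all others. In a sparse graph, many of these parameters are also fit from only a few edges.

Veitch et al. [17] introduced relational empirical risk minimization (ERM) as a framework for such models. Their main theorem concerns a bounded loss and a growing graph generated by a graphex process. It says that the risk of a fixed parameter, and the minimal risk, converge to constants in probability and in $L_1$. It gives no rate, and it does not compare the minimal risk with that of the population. For random walks, its proof also requires a polynomial tail condition on the graphon. They leave a statistical learning theory for relational ERM as their main open question.

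This paper gives quantitative guarantees of that kind:

1. For any population graph, the error in the minimal risk is at most a constant times a degree-weighted average of $\min\{1,(\text{expected observed degree})^{-1/2}\}$.
2. For random walks, this quantity is also a lower bound, graph by graph, once the population degrees are large.

In Section 2 we define the risks to be compared. In Section 3 we give examples and discuss earlier work. In Section 4 we specify the sampling algorithms. In Section 5 we state the results, and in Section 6 we evaluate them on power-law graphs. The proofs are in the appendix.

## 2 Relational ERM and population risk

The *population* $\mathcal G$ is a finite simple graph with vertex set $V$, adjacency matrix $A$, $e$ edges and degrees $D_v\ge1$. It is assigned a *size* $N>0$; the choice in [17] is $N=\sqrt e$. The *observed graph* $G$ of size $n\le N$ is a $p$-sample with $p=n/N$. That is, each vertex joins a set $S$ independently with probability $p$, and $G$ is the subgraph induced by $S$, less its isolated vertices.

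A relational ERM model has three parts:

1. A sampler, which draws from a graph $H$ an *example* $X$, a finite list of vertices.
2. A parameter $\theta=(\lambda,\gamma)$, made of embeddings $\lambda_v\in\Omega$ and a global parameter $\gamma\in\Gamma$.
3. A loss $L(X;a,\gamma)\in[-1,1]$, where $a$ has one embedding for each entry of $X$.

The loss may depend on $X$ arbitrarily, for instance through the induced subgraph and its annotations. The risk on $H$ is
$$R(\theta;H)=\mathbb E\,[L(X;\lambda_X,\gamma)\mid H].$$
Relational ERM minimizes $R(\cdot\,;G)$, and our benchmark is $R(\cdot\,;\mathcal G)$.

A *randomized embedding* $m=(m_v)$ is a family of probability measures on $\Omega$. Its risk $R(m,\gamma;\mathcal G)$ is the mean of $R(\lambda,\gamma;\mathcal G)$ over independent $\lambda_v\sim m_v$.

**Definition 2.1.** The loss is *$(J,B)$-smooth* if $\Omega\subset[0,1]^d$ and $\Gamma\subset[0,1]^{d'}$ are compact, and each $L(X;\cdot)$ extends to the unit cube with partial derivatives of orders $0,\dots,J$ that are continuous and bounded by $B$.

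## 3 Example Models

### Graph representation learning

Node2Vec [12] and the node classification model of [17] use cross-entropy losses. On a bounded parameter set these are smooth, after rescaling. When the length of the example is unbounded, the loss should be averaged over its terms.

Davison and Austern [10] identify the limiting risk of such methods and prove rates; see also [11]. Their losses are sums over vertex pairs. Their data comes from a possibly sparsified graphon that is piecewise constant or piecewise Hölder. We allow losses that couple the whole example, and our main bound assumes nothing about the population.

### Discrete labels

If $\Omega$ and $\Gamma$ are finite, every loss is $(J,2^J)$-smooth: place the labels at corners of a cube and interpolate multilinearly. Relational ERM is then a constraint satisfaction problem. Max-Cut is the case of a one-step walk and two labels.

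Vertex sampling for these problems has a long history [1, 3]. The closest results are two recent papers, both of which obtain the optimal rate on dense instances.

- Bender and Krauthgamer [5, Theorem 2.1] treat Max-Cut. For uniform sampling, their error is of order $e^{-1}\sum_v\sqrt{D_v/p}$. This is essentially our upper bound for that particular loss.
- Bei and Wu [4, Theorem 2] treat multilinear objectives of fixed arity, in terms of the Frobenius norm of the coefficients. For a general loss on $r$-step walks in a $D$-regular graph, their bound has order $(pD)^{-1/2}(|V|/D)^{(r-1)/2}$. Ours is $(pD)^{-1/2}$ for every fixed $r$.

We also treat walks normalized by the observed degrees, negative sampling, and examples of unbounded length. Our linearization step (Lemma C.2) follows the method of [4, 5]. The estimates that exploit sparsity are in Appendices D and E.

## 4 Subsampling algorithms

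We use the samplers in the form analyzed in the appendix of [17]. Each takes a graph of size $t$. The parameters $r\ge1$, $0<k\le t$ and $s\ge0$ are fixed.

**Algorithm 1** (Random walk).
(i) Draw $v_0$ with probability proportional to its degree.
(ii) Take $r$ steps of simple random walk, and report $(v_0,\dots,v_r)$.

**Algorithm 2** ($p$-sampling).
(i) Put each vertex in a set $U$ independently with probability $k/t$.
(ii) Report the set $U^\circ$ of vertices of $U$ that have a neighbor in $U$.

### 4.1 Negative sampling

Let $\varphi(0)=0$. On $(0,\infty)$, let $\varphi$ be positive and nondecreasing, with $\varphi(x)/x$ nonincreasing.

**Algorithm 3** (Negative sampling). Append $s$ independent vertices $y_1,\dots,y_s$ to the example, each drawn with probability proportional to $\varphi(\deg(y)/t)$.

The usual choice is $\varphi(x)=x^\tau$ with $\tau=3/4$. When $s=0$ we take $\varphi(x)=x$. Veitch et al. use powers of inclusion probabilities as weights; Remark F.1 shows that Theorems 5.1 and 5.3 cover these too. Algorithms 1 and 3 cannot run on an empty graph, and we then set the risk to zero.

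## 5 Theory

We state the results first and discuss them afterwards. Define
$$\pi_v=\frac{D_v}{2e},\qquad \eta_v=\frac{\varphi(D_v/N)}{\sum_u\varphi(D_u/N)},\qquad \omega(x)=\min\{1,(px)^{-1/2}\}.$$
The rate is
$$\delta=\sum_{v\in V}(\pi_v+\eta_v)\,\omega(D_v).$$
We call the loss *smooth* if it is $(J,B)$-smooth with $J=(r+1+s)d+d'$ for Algorithm 1, or with $J=d+1$ for Algorithm 2. Constants $C$ depend only on $r,s,d,d',B$ and, for Algorithm 2, on an upper bound for $K=2ek^2/N^2$. If $N=\sqrt e$, then $K=2k^2$.

The main result says that whatever risk is attained on the sample can nearly be attained on the population, and conversely.

**Theorem 5.1.** *Let the sampler be Algorithm 1 or 2, followed by Algorithm 3, and let the loss be smooth. The following hold for every population and every sample size.*

*(a) For each population parameter $\theta$, $\ \mathbb E|R(\theta;G)-R(\theta;\mathcal G)|\le C\delta$.*

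*(b) With $\lambda$ ranging over embeddings of $G$, and $m$ over randomized embeddings of $\mathcal G$,*
$$\mathbb E\sup_\lambda\inf_m\sup_\gamma\big|R(\lambda,\gamma;G)-R(m,\gamma;\mathcal G)\big|\le C\delta .$$

*(c) If $(\hat\lambda,\hat\gamma)$ minimizes $R(\cdot\,;G)$, then*
$$\mathbb E\Big|\min_\theta R(\theta;G)-\min_\theta R(\theta;\mathcal G)\Big|\le C\delta,\qquad
\mathbb E\min_\lambda R(\lambda,\hat\gamma;\mathcal G)\le\min_\theta R(\theta;\mathcal G)+C\delta .$$

The proof is in Appendices C–E.

We next give a lower bound. Put $\delta^\pi=\sum_v\pi_v\omega(D_v)$, so that $\delta=2\delta^\pi$ when $s=0$ or $\varphi(x)=x$. For a graph $H$ with $e(H)$ edges, put $\kappa(H)=\sum_v\sqrt{\deg v}\,/\,(2e(H))$, or $0$ if $H$ is empty.

**Theorem 5.2.** *Let the sampler be based on Algorithm 1. For every $\mathcal G$ and $p$, there is a loss with two labels and no global parameter such that*
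$$\mathbb E\Big|\min_\theta R(\theta;G)-\min_\theta R(\theta;\mathcal G)\Big|\ \ge\ \delta^\pi/9-2\kappa(\mathcal G).$$

The proof is in Appendix G.

We now pass to the infinite-population model of [17]; see [6, 8, 18]. Let $W:\mathbb R_+^2\to[0,1]$ be symmetric and measurable. Put
$$\mu(x)=\int W(x,y)\,dy,\qquad w=\int\mu,\qquad w_\varphi=\int\varphi(\mu).$$
Take a unit-rate Poisson process on $\mathbb R_+^2$, whose points $v$ have a time and a latent position $x_v$. Join distinct points independently with probability $W(x_u,x_v)$. Let $\Pi_n$ be the set of points with time at most $n$. The *graphex process* $G_n$, of size $n$, is the graph induced by $\Pi_n$, less its isolated vertices.

As in [17], the loss now depends on an example through its induced subgraph and the roles of its entries. A *marked parameter* $\bar\theta$ consists of a fixed $\gamma$ and independent embeddings $\lambda_v\sim m(x_v,\cdot)$, for a probability kernel $m$. Define
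$$\delta_n(W)=\int\Big(\frac{\mu}{w}+\frac{\varphi(\mu)}{w_\varphi}\Big)\min\{1,(n\mu)^{-1/2}\}\,dx .$$

**Theorem 5.3.** *Suppose that $0<w<\infty$ and $w_\varphi<\infty$, and let the sampler be as in Theorem 5.1.*

*(a) For any parameter spaces and any bounded measurable loss, there are constants $c_{\bar\theta}$ and $c_*$ such that*
$$R(\bar\theta;G_n)\to c_{\bar\theta}\qquad\text{and}\qquad\inf_\theta R(\theta;G_n)\to c_*,$$
*almost surely and in $L_1$.*

*(b) If $\Omega$ and $\Gamma$ are compact subsets of Euclidean spaces and the loss is continuous, then $c_*=\inf_{\bar\theta}c_{\bar\theta}$.*

*(c) If the loss is smooth, then for every $n$,*
$$\mathbb E|R(\bar\theta;G_n)-c_{\bar\theta}|+\mathbb E\Big|\min_\theta R(\theta;G_n)-c_*\Big|\le C\,\delta_n(W).$$
*For Algorithm 2, the constant is the one for $K\le k^2w+1$.*

The proof is in Appendix F, which also gives $c_{\bar\theta}$ explicitly. By dominated convergence, $\delta_n(W)\to0$.

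The losses in Theorem 5.2 use annotations of the graph. The last result shows that the rate is also attained by one fixed loss on unannotated graphs. It is proved in Appendix G.

**Theorem 5.4.** *Suppose that $W\le1/2$ is a positive semidefinite kernel with $0<w<\infty$ and $\int\mu^2<\infty$. Use Algorithm 1 with $s=0$, $\Omega=[-1,1]$ and loss $\lambda_{v_0}\lambda_{v_1}$. Then $c_*=0$, and $\mathbb E|\min_\theta R(\theta;G_n)|\ge\delta_n(W)/100$ for all large $n$.*

### Interpretation and Significance

A vertex of population degree $D_v$ has about $pD_v$ observed neighbors, so its neighborhood is known to relative accuracy $\omega(D_v)$. Theorem 5.1 says that jointly optimizing all the embeddings costs no more than the average of these accuracies. There is no logarithmic factor, and no dependence on the number of vertices or the mixing time.

Theorems 5.1 and 5.2 together characterize consistency. Take random walks with $s=0$, and a sequence of populations with $\kappa(\mathcal G)\to0$. The minimal risk is consistent, uniformly over two-label losses, if and only if $pD_v\to\infty$ in probability for $v\sim\pi$.

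Theorem 5.3 is the direct strengthening of the main theorem of [17]. Almost sure convergence is proved there for Algorithm 2 with $s=0$. For random walks, the proof there gives convergence in probability and assumes $\mu(x)=O(x^{-1-\epsilon})$. Part (a) removes both restrictions. The condition $w_\varphi<\infty$ says that the limiting distribution of negative samples can be normalized, and it is automatic when $s=0$. Parts (b) and (c) ask more of the loss, but nothing more of the graphon.

## 6 Power-law graphs

Let $W(x,y)=\frac12(1+x)^{-1/\alpha}(1+y)^{-1/\alpha}$ with $0<\alpha<1$. Then $G_n$ is sparse, and its degree distribution is a power law with exponent $1+\alpha$ [9]. Take $s=0$. Splitting the integral at $x=n^\alpha$ gives three regimes.

| Tail index | Order of $\delta_n(W)$ |
|---|---|
| $\alpha<1/2$ | $n^{-1/2}$ |
| $\alpha=1/2$ | $n^{-1/2}\log n$ |
| $\alpha>1/2$ | $n^{-(1-\alpha)}$ |

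By Theorem 5.3, these rates hold for every smooth loss. By Theorem 5.4, none can be improved for random walks. Sparsity therefore leaves the dense rate unchanged until the degree exponent reaches $3/2$. Beyond that point, the error is driven by vertices of bounded observed degree.

## 7 Conclusion

The error of relational ERM is controlled by the degree sequence of the population. This yields finite-sample guarantees on arbitrary graphs, and rates for graphex processes.

Several questions remain. Our lower bounds concern random walks: we have not shown that the bound for Algorithm 2 is sharp, nor that the $\eta$ term is necessary for nonlinear $\varphi$. Our constants grow at least exponentially in the embedding dimension and the walk length. Finally, like the proofs in [17], ours do not cover walks started from a uniform vertex.

---

# Appendix

## A Overview of Proofs

Appendix B collects tools and discards the vertices of very low or very high degree. Appendix C replaces the risk by a polynomial in the embedding distributions, and reduces Theorem 5.1 to a bound on the Gaussian width of its gradients. That bound is proved for $p$-sampling in Appendix D and for random walks in Appendix E. Appendix F treats graphex processes, and Appendix G proves the lower bounds.

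## B Preliminaries

### B.1 Technical background: Gaussian width

Let $\mathsf G$ be an isonormal Gaussian process on a Hilbert space. The *width* of a subset $T$ is $\mathfrak g(T)=\mathbb E\sup_{t\in T}|\mathsf G(t)|$, understood as a supremum over finite subsets. We use the following standard facts [14, 19].

- **(G1)** (Sudakov–Fernique.) If centered Gaussian processes satisfy $\mathbb E(Y_t-Y_{t'})^2\le\mathbb E(Y'_t-Y'_{t'})^2$ for all $t,t'$, then $\mathbb E\sup Y\le\mathbb E\sup Y'$. Also, $\mathbb E\sup|Y|\le\mathbb E|Y_{t_0}|+2\,\mathbb E\sup Y$ for any $t_0$.
- **(G2)** Width is subadditive under Minkowski sums. It is unchanged by taking the closed symmetric convex hull.
- **(G3)** The image of a unit ball under an operator $\mathsf A$ has width at most $\|\mathsf A\|_{\rm HS}$.

Let $\mathcal H_j$ be the $j$-fold tensor power of the Sobolev space on $[0,1]$ with norm $\|g\|^2=g(0)^2+\int(g')^2$. Point evaluations on $\mathcal H_j$ have norm at most $2^{j/2}$. A function whose derivatives of orders $0,\dots,j$ are continuous and bounded by $B$ has norm at most $2^{j/2}B$.

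### B.2 Notation

- $|\cdot|$ denotes the total mass of a measure or of a nonnegative vector.
- $P(u,v)=A_{uv}/D_u$, and $\hat D_v$ is the number of neighbors of $v$ in $S$.
- $q=k/N$, so that $K=2eq^2$ and $q/p\le1$.
- The vertices are numbered $1,2,\dots$ so that $D_1\ge D_2\ge\cdots$.
- $V_0=\{j:\ j>1/p,\ pD_j\ge1\}$.
- $\sigma_v=1\{v\in S\}/p$, and $\sigma'$ is an independent copy of $\sigma$.
- $\rho_v=\max\{1,\sigma_v,\sigma'_v\}$ and $\Delta_v=|\sigma_v-\sigma'_v|$. Thus $\mathbb E\rho_v\le3$ and $\Delta_v^2\le\rho_v/p$.

### B.3 Technical lemmas

Hubs are a source of error, since the sample may miss them. The first lemma charges this error to their neighbors.

**Lemma B.1.** *For $\zeta\in\{\pi,\eta\}$,*
$$\sum_j\zeta_j\omega(j)\le6\delta,\qquad \zeta(V\setminus V_0)\le7\delta,\qquad \max_{V_0}\zeta\le p,\qquad \Big(\sum_{j\in V_0}\zeta_j^2/p\Big)^{1/2}\le6\delta .$$

*Proof.* If $D_j\le2j$, then $\omega(j)\le\sqrt2\,\omega(D_j)$. These vertices contribute at most $\sqrt2\,\delta$ to the first sum.

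If $D_j>2j$, at least half of the neighbors $u$ of $j$ have $u>j$, and hence $\zeta_u/D_u\ge\zeta_j/D_j$. So $\zeta_j\le2\sum_uA_{ju}\zeta_u/D_u$. These vertices contribute at most
$$2\sum_u\frac{\zeta_u}{D_u}\sum_{i\le D_u}\omega(i)\le4\sum_u\zeta_u\omega(D_u)\le4\delta .$$
This proves the first bound.

The second holds because $\omega(j)=1$ or $\omega(D_j)=1$ for $j\notin V_0$. The third holds because $\zeta_j\le1/j$. For the fourth, write $\zeta=\sum_j(\zeta_j-\zeta_{j+1})1_{[j]}$, with $\zeta_{|V|+1}=0$, and note that
$$\|1_{[j]\cap V_0}\|_2/\sqrt p\le j\,\omega(j)\le\sum_{i\le j}\omega(i).$$
The triangle inequality and the first bound finish the proof. ∎

A *chain sum* of length $\ell$ is a random variable
$$Z=\sum_{v_1,\dots,v_\ell\in V_0}\ \prod_{i=1}^\ell k_i(v_i\mid v_1,\dots,v_{i-1})\,\rho_{v_i},$$
where each $k_i$ is a deterministic subprobability kernel with entries at most $p$. On $V_0$, the kernels $\pi$, $\eta$ and $P(u,\cdot)$ with $u\in V_0$ all qualify. A product of chain sums is a chain sum. Below, the letter $Z$, with any decoration, denotes a chain sum whose length is bounded in terms of $r$ and $s$.

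**Lemma B.2.** *Conditionally on $(\sigma_u,\sigma'_u)$ for any one vertex $u$, a chain sum of length $\ell$ has mean at most $(\ell+3)^\ell$. Hence each of its conditional moments is bounded by a constant.*

*Proof.* Bound $\rho_{v_i}$ by $1/p$ whenever $v_i\in\{u,v_1,\dots,v_{i-1}\}$. The other factors are independent, with mean at most $3$. Now sum over $v_\ell,\dots,v_1$ in turn. At each stage the new vertices contribute at most $3$. There are at most $\ell$ old vertices, and each contributes at most $1$. ∎

## C Reduction to a Gaussian width

Let $m=(m_v)_{v\in V_0}$ be measures on $\Omega$ with $|m_v|\le1/p$. We define a version $F_\gamma(m)$ of the risk in which all normalizations take their population values.

For Algorithm 1, let $Q$ be the law of the example on $\mathcal G$, and let $M=r+1+s$. Set
$$F_\gamma(m)=\sum_{X\in V_0^M}Q(X)\int L(X;a,\gamma)\prod_im_{X_i}(da_i).$$
For Algorithm 2, put each $v\in V_0$ in $U$ independently with probability $q|m_v|$, with an embedding $a_v\sim m_v/|m_v|$. Set
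$$F_\gamma(m)=\sum_{y\in V_0^s}\mathbb E\int L\big((U^\circ,y);(a_{U^\circ},a'),\gamma\big)\prod_{j=1}^s\eta_{y_j}\,m_{y_j}(da'_j).$$
Given an embedding $\lambda$, extended arbitrarily to $V$, let $m^\lambda_v$ be a point mass of weight $\sigma_v$ at $\lambda_v$.

**Lemma C.1.**

*(i) $\mathbb E\min\{2,\ \sup_{\lambda,\gamma}|R(\lambda,\gamma;G)-F_\gamma(m^\lambda)|\}\le C\delta$.*

*(ii) $|R(m,\gamma;\mathcal G)-F_\gamma(m)|\le C\delta$ for every randomized embedding $m$ and every $\gamma$.*

*Proof.* (i) Both quantities integrate the loss against a measure on examples that does not depend on $(\lambda,\gamma)$. Each measure is a product of $s+1$ factors: one for the walk or $U^\circ$, and one for each negative vertex. Suppose the factors differ by $\epsilon_0,\dots,\epsilon_s$ in $\ell_1$. The factors for $G$ have mass at most one, so the products differ by at most $\prod(1+\epsilon_j)-1$. The minimum of this and $2$ is at most $2\sum\epsilon_j$. It therefore suffices to show $\mathbb E\epsilon_j\le C\delta$.

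*Single vertices.* Let $\zeta\in\{\pi,\eta\}$, reading $\varphi$ as the identity if $\zeta=\pi$. The corresponding distribution $\hat\zeta$ on $G$ is the normalization of
$$\tilde\zeta_v=\sigma_v\zeta_v\,\varphi(\hat D_v/n)/\varphi(D_v/N).$$
We have $|\varphi(x)/\varphi(y)-1|\le|x/y-1|$ and $\mathbb E|\hat D_v/(pD_v)-1|\le2\omega(D_v)$. Also, $\hat D_v$ is independent of $\sigma_v$. With Lemma B.1, this gives
$$\mathbb E\|\tilde\zeta-\zeta\sigma1_{V_0}\|_1\le9\delta,\qquad \mathbb E\big|\,|\zeta\sigma1_{V_0}|-1\big|\le13\delta .$$
Since $\|\hat\zeta-\tilde\zeta\|_1\le\big||\tilde\zeta|-1\big|$, we obtain
$$\mathbb E\|\hat\zeta-\zeta\sigma1_{V_0}\|_1\le31\delta. \tag{1}$$
This handles the negative vertices and the start of the walk.

*Walk steps.* After replacing the initial law, replace the transition kernels in order by $P(u,v)\sigma_v1_{V_0}(v)$. By reversibility, the part already replaced gives the current vertex $u\in V_0$ mass at most $\pi_u\sigma_uZ_u$. The part not yet replaced has mass at most one. The true kernel at $u$ is the normalization of $P(u,\cdot)\sigma$, which has mass $\hat D_u/(pD_u)$; we take it to be zero if $\hat D_u=0$. One replacement thus costs at most
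$$\sum_{u\in V_0}\pi_u\sigma_uZ_u\Big(\Big|\frac{\hat D_u}{pD_u}-1\Big|+\sum_{v\notin V_0}P(u,v)\sigma_v\Big).$$
For the first term, condition on $\sigma_u$ and use Cauchy–Schwarz and Lemma B.2. In the second, $\sigma_v$ is independent of $\sigma_uZ_u$, and $\pi P=\pi$. The mean is at most $C\sum_u\pi_u\omega(D_u)+C\pi(V\setminus V_0)\le C\delta$.

*$p$-sampling.* The two measures use $U^\circ$ and $(U\cap V_0)^\circ$, where $U$ is a $(k/n)$-thinning of $S$. These agree unless $U$ contains an edge that meets $V\setminus V_0$. Averaged over $S$, that event has probability at most $q^2\sum_{v\notin V_0}D_v\le7K\delta$.

(ii) The two expectations can be coupled to agree unless the example meets $V\setminus V_0$ or repeats a vertex. The first event has probability at most $C\delta$, as above. A walk step hits an earlier vertex with probability at most $M\sum_u\pi_u/D_u\le M\delta$. A negative vertex equals a given element of $V_0$ with probability at most $6\delta$, by the last bound of Lemma B.1. Since $\mathbb E|U^\circ|\le K$, the claim follows. ∎

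The functional $F_\gamma$ is a finite sum of multilinear integrals. Its derivative at $m$ in a direction $\dot m$ has the form $\sum_z\int f_z\,d\dot m_z$, with $f_z=f^{m,\gamma}_z\in\mathcal H_d$. These gradients are described in Appendices D and E. Define
$$T=\big\{(\Delta_zf_z^{m,\gamma})_{z\in V_0}:\ |m_v|\le\rho_v\text{ for all }v,\ \gamma\in\Gamma\big\}\subset\mathcal H_d^{V_0}.$$

The next lemma uses the minimax and ghost-sample argument of [5]. As in [4], it is combined with a vector contraction in the sense of [15].

**Lemma C.2.** *With $m$ ranging over randomized embeddings,*
$$\mathbb E\sup_\lambda\inf_m\sup_\gamma|F_\gamma(m^\lambda)-F_\gamma(m)|\le C\,\mathbb E\,\mathfrak g(T).$$

*Proof.* Let $\mathfrak F_\sigma$ be the symmetric convex hull of the gradients, over all $\gamma$ and all families with $|m_v|\le\max\{1,\sigma_v\}$. Define $\mathfrak F_\rho\supset\mathfrak F_\sigma$ likewise, with $|m_v|\le\rho_v$. The mean value theorem, on the segment from $m$ to $m^\lambda$, gives
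$$\sup_\gamma|F_\gamma(m^\lambda)-F_\gamma(m)|\le\sup_{f\in\mathfrak F_\sigma}\sum_z\Big(\sigma_zf_z(\lambda_z)-\int f_z\,dm_z\Big).$$
The sum is affine and continuous in each of $m$ and $f$. Both range over convex sets, and the set of $m$ is weakly compact. Under these conditions Sion's theorem [16] allows us to exchange $\inf_m$ and $\sup_f$. Writing $h(g)=\max_\Omega g$, the infimum over $m$ is therefore at most
$$\sup_{f\in\mathfrak F_\sigma}\sum_z(\sigma_z-1)\,h(f_z).$$
This does not depend on $\lambda$. By Jensen's inequality, its mean is at most
$$\mathbb E\sup_{f\in\mathfrak F_\rho}\sum_z(\sigma_z-\sigma'_z)\,h(f_z).$$

Condition on the unordered pairs $\{\sigma_z,\sigma'_z\}$. This fixes $\rho$, $\Delta$ and $\mathfrak F_\rho$, and leaves the signs of the nonzero differences independent and uniform. Replacing the signs by standard Gaussians costs a factor $\sqrt{\pi/2}$. Finally, $|h(g)-h(g')|\le2^{d/2}\|g-g'\|$, so (G1) and (G2) give the result. ∎

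## D Rates for $p$-sampling

**Lemma D.1.** *For Algorithm 2, $\mathbb E\,\mathfrak g(T)\le C\delta$.*

*Proof.* We start with a comparison. Suppose a Hilbert-valued function $t$ of finitely many arguments $\vartheta_u$, each in a subset of $[0,1]^\ell$, satisfies
$$\|t(\vartheta)\|\le\sum_ub_u,\qquad\|t(\vartheta)-t(\vartheta')\|^2\le\sum_ub_u^2\,\|\vartheta_u-\vartheta'_u\|_1 .$$
Apply (G1) with the process $\sum_{u,j}b_u\mathsf W_{u,j}(\vartheta_{u,j})$, where the $\mathsf W_{u,j}$ are independent Brownian motions. This gives
$$\mathfrak g(\operatorname{range}t)\le(2\ell+1)\sum_ub_u. \tag{2}$$

*Separating the randomness from $m$.* Fix $\rho$ and $\Delta$. Let $\mathcal U$ contain each $v\in V_0$ independently with probability $q\rho_v$. Give each $v\in\mathcal U$ a *state* drawn from $m_v/\rho_v$, with the missing mass placed on an extra state, "absent". The vertices that are present have the law of $U$.

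In the same way, write $\eta_ym_y$ as $\eta_y\rho_y$ times a law on states, and let the loss be zero if a negative vertex is absent. Encode the states and $\gamma$ in a cube of fixed dimension, with "absent" at distance at least one from $\Omega$.

The gradient $f_z(a)$ is a sum of terms of two kinds:

1. One term with integrand $q\,g_z(a)$. Here $g_z(a)$ is the loss with $z$ put in $U$ with embedding $a$, minus the loss with $z$ removed from $U$.
2. For each $j\le s$, a term with integrand $\eta_zg_z(a)$. Here $g_z(a)$ is the loss with $y_j=z$ and embedding $a$ in that position.

Each integrand is averaged over the states and over $\mathcal U$, and summed over the remaining negative vertices with weights $\prod\eta_y\rho_y$. The total of these weights is a chain sum $Z'$. Only the law of the states depends on $m$. By (G2), we may fix $\mathcal U$ and the negative vertices, bound the width as the states and $\gamma$ vary, and then average.

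*Dependence on the states.* Call $\gamma$, the states of the negative vertices and the states of $\mathcal U^\circ$ the *shared* arguments. There are at most $I=|\mathcal U^\circ|+s+1$ of them.

In a term of the second kind, $g_z$ depends only on shared arguments. In the term of the first kind, $g_z$ vanishes unless $z$ has a neighbor in $\mathcal U$, and it depends only on shared arguments and on the states of those neighbors. In both cases,
$$\|g_z\|\le C,\qquad\|g_z(\vartheta)-g_z(\vartheta')\|^2\le C\sum_u\|\vartheta_u-\vartheta'_u\|_1,$$
where the sum runs over the arguments just listed. Indeed, if the sum is at least one, the second bound follows from the first. Otherwise the same vertices are absent in $\vartheta$ and $\vartheta'$, and the bound on derivatives of order $d+1$ applies.

*Second kind.* By (2), the width is at most $CI(\sum_z\Delta_z^2\eta_z^2)^{1/2}$. Given $\rho$,
$$\mathbb E|\mathcal U^\circ|\le q^2\sum_{u,v\in V_0}A_{uv}\rho_u\rho_v=KZ,$$
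where $Z=\sum_{u,v\in V_0}\pi_uP(u,v)\rho_u\rho_v$. Multiply by $Z'$ and use Cauchy–Schwarz and Lemmas B.1 and B.2. The contribution is at most $C(\sum_{z\in V_0}\eta_z^2/p)^{1/2}\le C\delta$.

*First kind.* Put $b_u^2=\sum_{z\in V_0}A_{zu}\Delta_z^2$. Then $b_u^2\le(D_u/p)Z_u$, where $Z_u=\sum_{z\in V_0}P(u,z)\rho_z$.

In (2), each shared argument has coefficient at most $Cq\sum_{u\in\mathcal U}b_u$, and each other $u\in\mathcal U$ has coefficient $Cqb_u$. So the width is at most $CqI\sum_{u\in\mathcal U}b_u$. Given $\rho$ and the event $u\in\mathcal U$, the mean of $|\mathcal U^\circ|$ is at most $KZ+2qD_uZ_u$. Multiplying by $Z'$ and using Lemma B.2, the contribution is at most
$$Cq^2\sum_{u\in V_0}\sqrt{D_u/p}\,(1+qD_u).$$
We have $q^2D_u=K\pi_u$ and $\pi_u\le1/u$. Hence, for $u\in V_0$,
$$q^2\sqrt{D_u/p}=K\pi_u\omega(D_u),\qquad q^3D_u^{3/2}/\sqrt p\le K^{3/2}\pi_u\omega(u).$$
By Lemma B.1, both sum to at most $C\delta$. ∎

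## E Rates for random-walk sampling

Given one vertex of a walk, the parts before and after it are independent. The gradient is therefore bilinear in two blocks of embeddings. The next lemma bounds the width of such a form by one sum for each block. A sum over pairs of blocks would lose a polynomial factor on sparse graphs.

### E.1 A bilinear width bound

**Lemma E.1.** *Let $z,x,y$ range over finite sets, and let $\alpha_z(x),\beta_z(y)\ge0$. Let $\mathsf L_z(x,y)$ lie in the unit ball of a Hilbert tensor product $\mathcal H\otimes\mathcal H'\otimes\mathcal H''$. For functions $\Phi$ and $\Psi$ with values in the unit balls of $\mathcal H'$ and $\mathcal H''$, put*
$$t_z(\Phi,\Psi)=\sum_{x,y}\alpha_z(x)\beta_z(y)\,\mathsf L_z(x,y)[\Phi(x),\Psi(y)]\in\mathcal H .$$
*Then the set of all vectors $(t_z)_z$ has width at most*
$$3\sum_x\Big(\sum_z\alpha_z(x)^2|\beta_z|^2\Big)^{1/2}+3\sum_y\Big(\sum_z\beta_z(y)^2|\alpha_z|^2\Big)^{1/2}.$$

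*Proof.* Define a linear map into $\bigoplus_{z,y}\mathcal H\otimes\mathcal H''$ by
$$(\mathsf A\Phi)_{z,y}=\sqrt{|\beta_z|\,\beta_z(y)}\ \sum_x\alpha_z(x)\,\mathsf L_z(x,y)[\Phi(x),\,\cdot\,].$$
Cauchy–Schwarz in $y$ gives $\|t(\Phi,\Psi)-t(\Phi',\Psi)\|\le\|\mathsf A(\Phi-\Phi')\|$ for every admissible $\Psi$. Define $\mathsf B\Psi$ symmetrically. Then
$$\|t(\Phi,\Psi)-t(\Phi',\Psi')\|^2\le2\|\mathsf A(\Phi-\Phi')\|^2+2\|\mathsf B(\Psi-\Psi')\|^2 .$$
Since $t(0,0)=0$, (G1) bounds the width by $2\sqrt2$ times the sum of the widths of $\{\mathsf A\Phi\}$ and $\{\mathsf B\Psi\}$.

Write $\mathsf A\Phi=\sum_x\mathsf A_x\Phi(x)$. Then
$$\|\mathsf A_x\|_{\rm HS}^2\le\sum_{z,y}|\beta_z|\,\beta_z(y)\,\alpha_z(x)^2=\sum_z\alpha_z(x)^2|\beta_z|^2 .$$
Apply (G2) and (G3), and treat $\mathsf B$ in the same way. ∎

### E.2 The width for random walks

**Lemma E.2.** *For Algorithm 1, $\mathbb E\,\mathfrak g(T)\le C\delta$.*

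*Proof.* The gradient is the sum over positions $i$ of
$$f^{(i)}_z(a_i)=\sum_{X\in V_0^M:\,X_i=z}Q(X)\int L(X;a,\gamma)\prod_{j\ne i}m_{X_j}(da_j).$$
By (G2), it suffices to treat one position. Let $\zeta\in\{\pi,\eta\}$ be the law of $X_i$.

Split the other positions into two blocks. If $i$ is on the walk, take $X'=(v_{i-1},\dots,v_0)$ and $X''=(v_{i+1},\dots,v_r,y_1,\dots,y_s)$. Otherwise let $X'$ be all the other positions, and let $X''$ be empty. Under $Q$, the blocks are independent given $X_i=z$.

Write $\rho(X')$ for the product of $\rho$ over the entries of $X'$. Apply Lemma E.1 with
$$\alpha_z(X')=\Delta_z\zeta_z\,Q(X'\mid z)\,\rho(X'),\qquad\beta_z(X'')=Q(X''\mid z)\,\rho(X''),\qquad\mathsf L_z(X',X'')=L(X;\cdot).$$
Here $\Phi(X')$ is integration against the product of the subprobability measures $m_v/\rho_v$ over $X'$. The functional $\Psi(X'')$ is defined likewise, and also evaluates at $\gamma$. By smoothness and Appendix B.1, the tensors and functionals have norm at most $C$.

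Each of the two resulting sums has the form
$$\Sigma=\sum_{Y}\rho(Y)\Big(\sum_{z\in V_0}\Delta_z^2\zeta_z^2\,Q(Y\mid z)^2Z_z^2\Big)^{1/2},$$
where $Y$ runs over the values of one block, and $Z_z$ is the chain sum of the other. There are two cases.

*The block is independent of $z$.* This includes the empty block. Then $\Sigma=Z'(\sum_z\Delta_z^2\zeta_z^2Z_z^2)^{1/2}$. By Jensen's inequality and Lemmas B.1 and B.2,
$$\mathbb E\Sigma\le\Big(\sum_{z\in V_0}\frac{\zeta_z^2}{p}\,\mathbb E[\rho_zZ'^2Z_z^2]\Big)^{1/2}\le C\delta .$$

*The block begins with a walk neighbor $u$ of $z$.* Then $\zeta=\pi$ and $\pi_zP(z,u)=A_{zu}/2e$. By reversibility and the Markov property, the rest of the block is independent of $z$ given $u$. Summing over it gives a chain sum $Z'_u$. Using $\Delta_z^2A_{zu}\le(D_u/p)P(u,z)\rho_z$, we get
$$\Sigma=\sum_{u\in V_0}\frac{\rho_uZ'_u}{2e}\Big(\sum_{z\in V_0}\Delta_z^2A_{zu}Z_z^2\Big)^{1/2}
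\le\sum_{u\in V_0}\pi_u\omega(D_u)\,\rho_u\Big(Z_u'^2\sum_{z\in V_0}P(u,z)\rho_zZ_z^2\Big)^{1/2}.$$
The expression under the last root is a chain sum. Lemma B.2, conditionally at $u$, gives $\mathbb E\Sigma\le C\delta$. ∎

### E.3 Proof of Theorem 5.1

The random variable in (b) is at most $2$. So (b) follows from Lemmas C.1, C.2, D.1 and E.2.

For (a), apply (b) to the loss $X\mapsto L(X;\lambda_X,\gamma)$. This loss ignores its parameter arguments, and is therefore smooth.

For (c), let $\theta^*$ minimize the population risk. Let $\epsilon_a$ be the random error in (a) at $\theta^*$, and let $\epsilon_b$ be the random error in (b). A randomized embedding does no better than the best deterministic one. Hence
$$R(\theta^*;\mathcal G)\le\min_\lambda R(\lambda,\hat\gamma;\mathcal G)\le R(\hat\lambda,\hat\gamma;G)+\epsilon_b\le R(\theta^*;G)+\epsilon_b\le R(\theta^*;\mathcal G)+\epsilon_a+\epsilon_b .$$
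Both claims follow. ∎

## F Convergence for graphex processes

We prove Theorem 5.3. The use of reverse martingales, and the replacement of degrees by their means, come from [17]. Our comparison with the true sampler is one-sided, which is why it needs no tail condition. Expectations of sums over distinct points are computed with the Mecke formula [13].

Write $\mu_v=\mu(x_v)$. Discard the points with $\mu_v=0$, which are almost surely isolated. Define a random measure $Q_n$ on examples in $\Pi_n$ as follows.

- For Algorithm 1, a list of distinct points has mass
$$\frac{\prod_{i=1}^rA_{v_{i-1}v_i}}{n^{r+1}\,w\prod_{i=1}^{r-1}\mu_{v_i}}\ \prod_{j=1}^s\frac{\varphi(\mu_{y_j})}{nw_\varphi}.$$
- For Algorithm 2, a list $y$ of distinct points has mass $\prod_j\varphi(\mu_{y_j})/(nw_\varphi)$. The rest of the example is then drawn by running Algorithm 2 on $\Pi_n\setminus y$.

In both cases $\mathbb E|Q_n|=1$. Write $Q_nL_\theta$ for the integral of the loss, with embeddings given to all points of $\Pi_n$.

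The constant in the theorem is $c_{\bar\theta}=\mathbb E\,Q_nL_{\bar\theta}$, which does not depend on $n$. It is the mean loss on the following example. The latent positions of the walk form a Markov chain with initial density $\mu/w$ and transition density $W(x,\cdot)/\mu(x)$; for Algorithm 2, use $G_k$ instead. The negative vertices have density $\varphi(\mu)/w_\varphi$. All remaining pairs are joined independently according to $W$.

### F.1 Almost sure convergence

*Convergence under $Q_n$.* Let $\mathcal F_t$ be generated by the marked graph process with the times in $[0,t]$ erased. These $\sigma$-fields decrease in $t$. For $n\le t$, given $\mathcal F_t$, the set $\Pi_n$ is an $(n/t)$-thinning of $\Pi_t$. Hence $\mathbb E[Q_n\mid\mathcal F_t]=Q_t$, example by example.

It follows that $Q_nL_{\bar\theta}$ is a reverse martingale. Also, $Y_n=\inf_\theta Q_nL_\theta$ satisfies $\mathbb E[Y_n\mid\mathcal F_t]\le Y_t$ and $|Y_n|\le|Q_n|$. It is thus an $L_1$-bounded reverse supermartingale. Both processes converge almost surely and in $L_1$ along the rationals.

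Deleting $\Pi_{n_0}$ changes $Q_n$ by $O(n_0/n)$ in expected total variation. So each limit is independent of the process up to time $n_0$, for every $n_0$, and is therefore constant.

The same argument applies to any sum $n^{-j}\sum g(v_1,\dots,v_j)$ over distinct points of $\Pi_n$, where $g$ is an integrable function of their latent positions and the edges among them. Such a sum converges almost surely to its mean.

*Comparison with the sampler.* Fix $\epsilon,b>0$. Call a point *heavy* if $\mu_v\ge b$, and *light* otherwise. The set $\{\mu\ge b\}$ has finite measure, and a point at $x$ has a Poisson$(t\mu(x))$ number of neighbors in $\Pi_t$. Apply Chernoff's bound and Borel–Cantelli at integer times, and use monotonicity in between. Almost surely, for all large $n$,
$$\big|\deg(v)/(n\mu_v)-1\big|\le\epsilon\quad\text{for every heavy }v\in\Pi_n. \tag{3}$$

For light points, use $\varphi(\deg(v)/n)\le\varphi(\mu_v)\,(1+\deg(v)/(n\mu_v))$. The sum of the right side is of the type considered above. So, almost surely,
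$$\frac{2e(G_n)}{n^2}\to w,\qquad\limsup_n\frac1n\sum_v\varphi\Big(\frac{\deg v}n\Big)\le(1+\epsilon)w_\varphi+2\int_{\mu<b}\varphi(\mu). \tag{4}$$

Let $P_n$ be the law of the true sampler on $G_n$. Call an example *good* if its walk vertices and negative vertices are heavy. By (3) and (4), for large $n$ we have $P_n\ge(1-\epsilon')Q_n$ on good examples, where $\epsilon'\to0$ as $\epsilon,b\to0$. For Algorithm 2, we also use that $U$ avoids $y$ with probability $(1-k/n)^s\to1$.

The $Q_n$-mass of the other examples converges to a constant that tends to zero with $b$. Since $P_n$ is a probability measure and $|Q_n|\to1$, we conclude that $\|P_n-Q_n\|_1\to0$ almost surely.

This proves almost sure convergence in (a) along the rationals. It extends to real $n$ because $P_n$ is right-continuous in total variation. Boundedness gives convergence in $L_1$. ∎

### F.2 Identification of the limit

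Clearly $c_*\le\inf c_{\bar\theta}$. For the converse we reduce to a block model, as is done for dense ground state energies in [7].

Fix $\epsilon>0$. Each approximation below changes $Q_nL_\theta$, uniformly in $\theta$, by a random amount whose mean is at most $\epsilon$ for large $n$. It therefore also changes $\mathbb EQ_nL_{\bar\theta}$ by at most $\epsilon$, uniformly in $\bar\theta$.

First delete the light points, with $b$ small. For Algorithm 2, also discard the outcomes in which $U$ has more than $j_0$ points, with $j_0$ large. What remains is a finite sum of terms
$$\chi_n\,n^{-j}\sum_{v_1,\dots,v_j}1\{v\text{ induces }H\}\,L_H(\lambda_{v_1},\dots,\lambda_{v_j},\gamma)\prod_{i=1}^jg_i(x_{v_i}).$$
The sum runs over distinct heavy points, $H$ is a graph on $\{1,\dots,j\}$, $L_H$ is continuous, and each $g_i$ is integrable on $\{\mu\ge b\}$. For Algorithm 1, $\chi_n=1$. For Algorithm 2, $\chi_n$ is the probability that no other heavy point enters $U$, and it converges to a constant.

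Replace $\chi_n$ by its limit, the $g_i$ by simple functions, and the $L_H$ by polynomials. Then replace $W$ on $\{\mu\ge b\}^2$ by an $L_1$-close step function $W'$, on whose cells the $g_i$ are constant. Generate the two graphs from the same uniform variables.

In this block model, Hoeffding's inequality and a union bound give
$$\sup_{|f|,|f'|\le1}\Big|\sum_{u\ne v}\big(A_{uv}-W'(x_u,x_v)\big)f_uf'_v\Big|=o_p(n^2).$$
A monomial is a product of functions of single vertices. We may therefore replace the edge indicators by $W'$, one pair of positions at a time, at cost $o_p(1)$ uniformly in $\theta$.

Let $m(x,\cdot)$ be the empirical distribution of $\lambda$ on the cell containing $x$. The cell counts, divided by $n$, converge to the cell measures. So the resulting expression equals the limiting mean of the block model at $(m,\gamma)$, up to $o_p(1)$ uniformly in $\theta$. Hence $c_*\ge\inf c_{\bar\theta}-O(\epsilon)$, which proves (b). ∎

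### F.3 The rate

Given $\mathcal F_N$, the graph $G_n$ is an $(n/N)$-sample of $G_N$. Apply Theorem 5.1 with population $G_N$ of size $N$, and let $N\to\infty$ with $n$ fixed.

By (4), $K\to k^2w$ almost surely. By (3) and (4), the distributions $\pi$ and $\eta$ on $G_N$ approach $\mu_v/(Nw)$ and $\varphi(\mu_v)/(Nw_\varphi)$ in $\ell_1$. By (3), $\omega(D_v)-\min\{1,(n\mu_v)^{-1/2}\}\to0$ uniformly over heavy points. Hence $\delta\to\delta_n(W)$ almost surely.

The risks and $\delta$ are bounded, and the risks on $G_N$ converge by (a). Taking expectations proves (c). ∎

**Remark F.1** (Inclusion probabilities). In [17], the weight of a negative vertex is the $\tau$-th power of its probability of appearing in an example. For $0<\tau\le1$, this variant changes the negative distribution negligibly.

A walk visits $v$ with probability $(r+1)\pi_v(1-\epsilon_v)$, where $0\le\epsilon_v\le\sum_{j=2}^rP^j(v,v)\le rP^2(v,v)$. The last step uses the spectral theorem. Moreover,
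$$\sum_vD_v^\tau P^2(v,v)\le\sum_{u,v}A_{uv}\min(D_u,D_v)^{\tau-2}\le2\sum_vD_v^{\tau-1}.$$
So the variant differs from $\varphi(x)=x^\tau$ by at most $4r\sum_v\eta_v/D_v\le4r\delta$ in $\ell_1$. On $G$, the corresponding bound has mean $O(\delta)$, by (1) and $\mathbb E[1/\max(1,\hat D_v)]\le2\omega(D_v)$.

For Algorithm 2, the weights are within a factor $1+O(k/t)$ of those given by $\varphi(x)=(1-\exp(-kx))^\tau$. Since $\min(j,D_j)\le\sqrt{2e}$, Lemma B.1 gives $\omega(\sqrt{2e})\le7\delta$, and hence $k/n\le C\delta$.

Along $G_n$, both discrepancies vanish almost surely, by (3) and (4). Theorems 5.1 and 5.3 therefore hold for this variant.

## G Lower bounds

Let $Y$ be a sum, or a Poisson sum, of independent centered terms bounded by one, with variance $\nu$. Then $\mathbb EY^4\le\nu+3\nu^2$, and Hölder's inequality gives
$$\mathbb E|Y|\ge\nu/\sqrt{1+3\nu}. \tag{5}$$
Both proofs use the classical device of fixing the labels on half of the vertices and choosing the rest greedily, as in the problem of unbalancing lights [2].

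### G.1 Proof of Theorem 5.2

*A loss that can be overfit.* Give the edges independent uniform signs $\xi_{uv}$. Take $\Omega=\{\pm1\}$ and the loss $\xi_{v_0v_1}\lambda_{v_0}\lambda_{v_1}$. Its risk $R_\xi$ on a graph $H$ is the average of $\xi_{uv}\lambda_u\lambda_v$ over the edges. We claim that
$$\kappa(H)/\sqrt{10}\ \le\ -\mathbb E_\xi\min_\lambda R_\xi(\lambda;H)\ \le\ 2\kappa(H). \tag{6}$$

For the upper bound, replace the signs by standard Gaussians, at the cost of a factor $\sqrt{\pi/2}$. We have
$$\sum_{uv\in H}(\lambda_u\lambda_v-\lambda'_u\lambda'_v)^2\le\sum_v\deg(v)\,(\lambda_v-\lambda'_v)^2 .$$
So (G1) bounds the expected maximum of the signed sum by $\sum_v\sqrt{\deg v}$.

For the lower bound, declare each vertex free with probability $1/2$, and give the others the label $1$. A free vertex $v$ takes the sign opposite to $Y_v$, the sum of $\xi_{uv}$ over its neighbors $u$ that are not free. Edges within either class contribute zero in expectation. The variance of $Y_v$ is $\deg(v)/2$, so (5) gives $\mathbb E|Y_v|\ge\sqrt{\deg(v)/10}$. This proves (6).

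*A loss that detects missing vertices.* Let $R_0$ be the risk of the parameter-free loss $\omega(D_{v_0})$. Then $R_0(\mathcal G)=\delta^\pi$. If $\mathbb ER_0(G)\le\delta^\pi/2$, this loss proves the theorem. Suppose otherwise.

Summing over ordered adjacent pairs in $S$,
$$\kappa(G)=\sum_{(v,u)}\frac{\hat D_v^{-1/2}}{2e(G)},\qquad R_0(G)=\sum_{(v,u)}\frac{\omega(D_v)}{2e(G)}.$$
Condition on $u,v\in S$. Then $\hat D_v^{-1/2}$ and $1/e(G)$ are decreasing functions of the remaining independent inclusion indicators. By Harris's inequality [2], they are nonnegatively correlated. By Jensen's inequality, the conditional mean of $\hat D_v^{-1/2}$ is at least $(1+pD_v)^{-1/2}\ge\omega(D_v)/\sqrt2$. Hence
$$\mathbb E\kappa(G)\ge\mathbb ER_0(G)/\sqrt2\ge\delta^\pi/\sqrt8 .$$

Apply (6) to $G$ and to $\mathcal G$. This gives
$$\mathbb E_\xi\,\mathbb E\Big[\min_\lambda R_\xi(\lambda;\mathcal G)-\min_\lambda R_\xi(\lambda;G)\Big]\ge\delta^\pi/\sqrt{80}-2\kappa(\mathcal G).$$
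Some fixed choice of signs does at least as well as the average. ∎

### G.2 Proof of Theorem 5.4

Let $g(x)$ be the mean of $m(x,\cdot)$. Then $c_{\bar\theta}=w^{-1}\iint W(x,y)g(x)g(y)\,dx\,dy\ge0$, with equality for $g=0$. By Theorem 5.3(b), $c_*=0$.

Let $\Xi=-\min_\lambda\sum_{uv\in G_n}\lambda_u\lambda_v$. Then $0\le\Xi\le e(G_n)$, and the minimal risk is $-\Xi/e(G_n)$.

Give the points of $\Pi_{n/2}$ independent uniform signs $\lambda_u$. Let $\mathcal A$ be generated by these signs and the Poisson process. For $v\in\Pi_n\setminus\Pi_{n/2}$, put
$$Y_v=\sum_{u\in\Pi_{n/2}}\big(A_{uv}-W(x_u,x_v)\big)\lambda_u,\qquad\lambda_v=-\tfrac12\big(\operatorname{sgn}Y_v-\mathbb E[\operatorname{sgn}Y_v\mid\mathcal A]\big).$$
These labels lie in $[-1,1]$. Given $\mathcal A$, they are centered, independent of each other, and independent of the edges among the later points. So edges within either half contribute zero in expectation. The edges from $v$ to $\Pi_{n/2}$ contribute $-\frac12\mathbb E|Y_v|$.

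Given $x_v=x$, the variable $Y_v$ is a centered Poisson sum with variance $\frac n2\int W(x,y)(1-W(x,y))\,dy\ge n\mu(x)/4$. By (5), $\mathbb E|Y_v|\ge\frac18\min\{n\mu(x),\sqrt{n\mu(x)}\}$. The Mecke formula now gives
$$\mathbb E\,\Xi\ge\frac{n^2}{32}\int\min\{\mu,\sqrt{\mu/n}\}=\frac{wn^2}{64}\,\delta_n(W).$$

The edge count has mean $wn^2/2$ and variance $n^3\int\mu^2+wn^2/2$. Therefore
$$\mathbb E[\Xi;\ e(G_n)>wn^2]\le\frac{4\operatorname{Var}e(G_n)}{wn^2}=O(n).$$
It follows that $\mathbb E[\Xi/e(G_n)]\ge\delta_n(W)/64-O(1/n)$. Since $\sqrt n\,\delta_n(W)$ is positive and nondecreasing, the error term is negligible for large $n$. ∎
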